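# Combining Contextual Bandit Algorithms at a Logarithmic Price

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that we are given $M$ contextual bandit algorithms, for instance one per candidate representation, and that at least one of them has small regret. General methods for combining them either pay a power of $M$ or degrade the rate in the horizon $T$. Whether both losses can be avoided has been open since the introduction of Corral. We determine the minimax price of combination for $K$ actions, up to logarithmic factors. The answer depends on the kind of guarantee the good algorithm has. If its regret is $cT^\alpha$, $\alpha\ge 1/2$, against *adaptively* chosen contexts, then our black-box master Peel has regret $\widetilde O(cK^{1-\alpha}T^\alpha+\sqrt{KT\log M})$. If the guarantee only covers context sequences *fixed in advance*, no such master exists. With four actions, i.i.d. contexts and base regret $\sqrt T$, the best possible regret is then $\widetilde\Theta(\min\{\sqrt{MT},T^{2/3}\})$.

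## 1 Introduction

A contextual bandit algorithm relies on a model of the rewards, such as a feature map, a kernel or a policy class. The right model is rarely known. A natural remedy is to build one learner for each candidate and let a master choose among them online. With full feedback, competing with the best of $M$ learners costs $\sqrt{T\log M}$. With bandit feedback, a learner that is seldom followed receives little data, so it may never get to show that it is the right one.

Tirinzoni et al. [15] showed that, for linear representations, an arbitrary base algorithm can be used at a cost logarithmic in the number of candidates. Their method inspects the regression error of each representation, and it assumes that a wrong representation is detectably wrong under every policy. Masters that do not look inside the learners have one of two drawbacks: **1)** Corral and its successors [2, 5, 12, 13] turn $\sqrt T$ regret into $\sqrt{MT}$; **2)** exponential weights with uniform exploration [11] is logarithmic in $M$, but turns $\sqrt T$ into $T^{2/3}$. Agarwal et al. [2] asked whether a logarithmic dependence on $M$ can be obtained without such a loss, and [15] records the dependence on the number of learners as open. If each learner has its own action, $\sqrt{MT}$ is clearly necessary. The question therefore concerns $M$ much larger than the number of actions $K$, which is the usual case in representation learning.

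We answer this question for contextual bandits. Our contributions are as follows.

1. We introduce Peel, a master whose leading term depends on $K$ in place of $M$. It needs only a regret guarantee against adaptive contexts. It uses no stability under importance weighting, no structure in the learners, and no assumption on how the wrong learners fail.
2. We show that the same goal is impossible if the guarantee holds for all fixed context sequences but not for adaptive ones. The lower bound uses i.i.d. contexts, and it applies to masters with full knowledge of the learners and unlimited computation.
3. We prove matching bounds in both cases, jointly in $K$, $M$, $T$ and the base regret. In the second case, the better of the two classical masters is optimal.

## 2 Preliminaries

An *instance* $\nu$ assigns a reward distribution on $[0,1]$, with mean $\mu(x,a)$, to each context $x\in\mathcal X$ and action $a\in[K]$. In round $t$ the learner sees $x_t$, plays $a_t$ and observes $y_t\sim\nu(x_t,a_t)$. Its regret is
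$$\mathrm{Reg}_n=\sum_{t\le n}\Delta(x_t,a_t),\qquad \Delta(x,a)=\max_{a'}\mu(x,a')-\mu(x,a).$$
Contexts come from an adversary that may know $\nu$ and the learner. An *adaptive* adversary chooses $x_t$ from the history and its own randomness. An *oblivious* adversary draws the whole sequence before play, which includes i.i.d. contexts. Throughout, $K,M,T\ge2$.

A *learner* maps a history and a current context to a distribution over actions, called its *proposal*. An algorithm with private randomness is identified with the conditional law of its next action given the history. This leaves the law of the interaction unchanged. We *query* a learner by reading its proposal, and we *feed* it by appending a triple $(x,a,y)$ to its history.

A *profile* is a concave nondecreasing function $R:[0,\infty)\to[0,\infty)$. In particular, $R(n)/n$ is nonincreasing.

**Definition 2.1 (Valid learner).** A learner is *adaptively* (resp. *obliviously*) *$R$-valid* for $\nu$ if, against every adaptive (resp. oblivious) adversary,
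$$\mathbb P\big(\exists n\le T:\ \mathrm{Reg}_n>R(n)\big)\le 1/T.\tag{1}$$

This is the anytime form of guarantee used in [15]. For example, the analysis of OFUL with a realizable representation [1] gives adaptive validity, whereas that of SupLinUCB [4] concerns oblivious contexts.

A *master* is any learner designed with knowledge of $R$ and of $M$ given learners.

**Definition 2.2 (Price of combination).** Let
$$\mathfrak P_{\rm ad}=\sup_{\mathcal X,\ M\text{ learners}}\ \inf_{\text{master}}\ \sup_{\nu,\ \text{adversary}}\mathbb E[\mathrm{Reg}_T].$$
Here the adversary is adaptive, and $\nu$ ranges over the instances for which at least one of the learners is adaptively $R$-valid. Define $\mathfrak P_{\rm ob}$ by replacing "adaptive" with "oblivious" in both places.

Our bounds use the quantities
$$U(m)=m\,R(T/m),\qquad R^*(u)=\sup_{0\le n\le T}\big(R(n)-un\big).$$
The first is the regret over $T$ rounds of a learner that is fed once every $m$ rounds. The function $U(m)$ is nondecreasing and $U(m)/m$ is nonincreasing. We write $\wedge$ and $\vee$ for minimum and maximum. The notation $\widetilde O,\widetilde\Theta$ hides constants and fixed powers of $\log(KMT)$.

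**Related work.** Masters with polynomial dependence on $M$ are known for adversarial problems [2, 12] and for stochastic ones [5, 13]. Marinov and Zimmert [12] identified the trade-off forced by learners with *different* regret bounds. Our lower bound concerns the *number* of learners, which all share one known bound. Pacchiano et al. [13] showed that a master cannot in general inherit logarithmic regret.

The closest positive result is by Luo et al. [10]. They obtain logarithmic dependence on $M$ from exponential weights with a bias, provided that the base algorithms accept shared loss estimates and satisfy suitably refined regret bounds. We borrow their use of a bias. Feeding a learner by rejection sampling comes from off-policy evaluation [6], and keeping one copy of a learner per dyadic feedback rate appears in [9]. The new element of our master is the rule that assigns learners to these rates.

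When every model comes with an online regression algorithm, one can instead aggregate the regressors and apply SquareCB [7]. That route also gives $\log M$, but it does not apply to arbitrary bandit algorithms.

## 3 A Black-Box Framework for Combining Learners

If the master draws its action from $p$, it can simulate a round for a learner with proposal $q$ at any rate $\sigma$ such that $\sigma q\le p$. One round can serve many learners in this way. The rate should not fluctuate, however, because a regret guarantee weighs all rounds equally. Peel therefore keeps one copy of each learner per rate.

---

**Algorithm 1: Peel**

**Input:** $M$ learners, horizon $T$, parameter $b\in(0,1]$.

Set $\kappa=4K\ln(1+T)$, $L=\lceil\log_2(1/b)\rceil$ and $\eta=\sqrt{\ln M/(3KT)}$. Define the rates $\sigma_\ell=2^{-\ell}/\kappa$ and the bonuses $b_\ell=1\wedge2^\ell b$. Create a copy $(i,\ell)$ of learner $i$ for each $0\le\ell<L$. Let $w$ be uniform on $[M]$.

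**For** $t=1,\dots,T$:

1. Observe $x_t$, query each copy for its proposal $q_{i,\ell}$, and set $I=[M]$.
2. For $\ell=0,\dots,L-1$:
   - Set $J=I$. While some $i\in J$ and some action $a$ satisfy
   $$2\sigma_\ell\,q_{i,\ell}(a)>\frac1{KT}+\sum_{j\in J}w_j\,q_{j,\ell}(a),$$
   remove $i$ from $J$.
   - Give each $i\in J$ the level $\ell_i=\ell$ and the proposal $q_i=q_{i,\ell}$. Set $I=I\setminus J$.
3. Give each remaining $i\in I$ the level $\ell_i=L$ and the uniform proposal $q_i$.
4. Draw $a_t$ from $p(a)=\frac T{T+1}\big(\frac1{KT}+\sum_iw_iq_i(a)\big)$ and observe $y_t$.
5. Independently for each $i$ with $\ell_i<L$, feed copy $(i,\ell_i)$ with probability $\sigma_{\ell_i}q_i(a_t)/p(a_t)$.
6. Multiply $w_i$ by $\exp(-\eta\hat c_i)$, where $\hat c_i=\frac{q_i(a_t)}{p(a_t)}(1-y_t)+1-b_{\ell_i}$, and normalize.

---

**Mechanism ❶ (line 2).** The copy that a learner can use depends on $p$, while $p$ depends on the proposals of the copies used. Peeling breaks this circle. At each level, it keeps a set of learners whose own mixture covers each member at the required rate. All others move to the next level, where they make new proposals. We show that the weight reaching level $\ell$ is at most $2^{-\ell}$, whatever the proposals are.

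**Mechanism ❷ (line 6).** A copy at a high level is fed rarely, so it improves slowly. The bonus $b_\ell$ compensates for this. It doubles from one level to the next while the bound on the weight halves. The average bonus is thus at most $(L+1)b$, independently of $M$.

**Comparison to Corral.** Corral gives each observation to a single learner, so a typical learner sees a fraction $1/M$ of the data. Under Peel, learners carrying at least half of the weight are fed at rate $1/\kappa$ in every round. The cost is $ML$ queries per round and access to the learners' action probabilities.

## 4 Theoretical Guarantees

### 4.1 Regret Bound for Adaptively Valid Learners

**Theorem 4.1.** Run Peel with any $b\in(0,1]$. If some learner is adaptively $R$-valid for $\nu$, then against every adaptive adversary
$$\mathbb E[\mathrm{Reg}_T]\le 2+4\sqrt{KT\ln M}+(L+1)\,bT+\kappa\sum_{\ell=0}^{L-1}2^\ell\big(R^*(b_\ell)+1\big).$$

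The proof is in App. B. The number of learners appears only in the second term, which is the usual cost of competing with $M$ fixed policies [3].

**Corollary 4.2.** Let $R(n)=cn^\alpha$ with $c\ge1$ and $\alpha\in[1/2,1)$. With $b=1\wedge (U(\kappa)/T)$,
$$\mathbb E[\mathrm{Reg}_T]\le 2+4\sqrt{KT\ln M}+\big(3\lceil\log_2T\rceil+1\big)\,c\,\kappa^{1-\alpha}T^\alpha .$$

For representation learning, take one learner per representation in a set $\Phi$. The rate of any adaptively valid base algorithm is then preserved, and $|\Phi|$ enters only through $\sqrt{KT\ln|\Phi|}$. No minimum misspecification, minimum gap or linearity is required.

### 4.2 Lower Bound for Obliviously Valid Learners

The proof of Theorem 4.1 uses adaptive validity even when the true contexts are i.i.d., because the master itself selects the rounds that each copy sees. The next result shows that this requirement cannot be removed. Let $\lambda=5+\ln T$.

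**Theorem 4.3.** Let $R$ be a profile, and let $k\ge2$ and $v\ge1$ be integers with $2k\le K$, $kv\le M$ and $kv^2\le T$. There are a finite context set, $M$ learners and a finite family of instances with the following properties.

1. For every instance, some learner is obliviously $R$-valid. If $v=1$, it is adaptively $R$-valid.
2. For every master, there is an instance on which, with i.i.d. uniform contexts,
$$\mathbb E[\mathrm{Reg}_T]\ge\frac1{128}\left(\frac{U(kv)}{3000\lambda^2}\wedge\frac T{4v}\right).$$

In the construction (App. C), each learner colors the contexts in its own way. A costly action reveals a share of a secret that determines the optimal policy. Shares are useless until many have been collected at contexts of one color. The right learner can commit to a color, because an oblivious adversary cannot react by withholding it. A master does not know the right coloring, and a single round advances only a few colorings.

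### 4.3 The Minimax Price

**Theorem 4.4.** Let $K\ge4$ and $R(n)=cn^\alpha$, with $c\ge1$ and $\alpha\in[1/2,1)$. Then
$$\mathfrak P_{\rm ad}=\widetilde\Theta\Big(T\wedge c\,(K\wedge M)^{1-\alpha}T^\alpha\Big),\qquad
\mathfrak P_{\rm ob}=\widetilde\Theta\Big(T\wedge c\,M^{1-\alpha}T^\alpha\wedge\big(cK^{1-\alpha}T\big)^{\frac1{2-\alpha}}\Big).$$
Both lower bounds hold with i.i.d. contexts.

For $\sqrt T$ learners and constant $K$, the first price is $\widetilde\Theta(\sqrt T)$. The second grows like $\sqrt{MT}$ until $M\approx T^{1/3}$ and then stays at $T^{2/3}$.

### 4.4 Additional Results

**Learners with very small regret.** When there are many learners, the bounds determine the exponent of $T$ for every base rate.

**Corollary 4.5.** Fix $K\ge4$, $c\ge1$ and $\alpha\in[0,1)$. Let $R(n)=cn^\alpha$ and $\sqrt T\le M\le T^{O(1)}$. As $T\to\infty$,
$$\mathfrak P_{\rm ad}=\widetilde\Theta\big(T^{\alpha\vee1/2}\big),\qquad\mathfrak P_{\rm ob}=\widetilde\Theta\big(T^{1/(2-\alpha)}\big).$$

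| Base regret | Adaptively valid | Obliviously valid |
|---|---|---|
| constant | $T^{1/2}$ | $T^{1/2}$ |
| $T^{1/2}$ | $T^{1/2}$ | $T^{2/3}$ |
| $T^{2/3}$ | $T^{2/3}$ | $T^{3/4}$ |

*Table 1: Minimax regret of a master in the regime of Corollary 4.5, up to logarithms.*

In particular, no master preserves constant regret from validity alone. Results such as those of [15] must use further structure.

**Binary rewards.** The rewards in Theorem 4.3 take polynomially many values. If the guarantee is required only under the actual context distribution, as in [15], binary rewards suffice.

**Proposition 4.6.** Let $K=3$, and let $v$ be an integer with $2\le v\le M\wedge\sqrt T$ and $U(v)\ge16000\lambda T/v$. There are $M$ learners and a family of instances with rewards in $\{0,1\}$ such that, under i.i.d. uniform contexts:

1. on every instance, some learner satisfies (1);
2. every master has $\mathbb E[\mathrm{Reg}_T]\ge T/(512v)$ on some instance.

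For $R(n)=\sqrt n$, this again gives $T^{2/3}$ up to logarithms.

**Unknown base regret.** Peel uses $R$ only through the choice of $b$. Take $b=c_0\sqrt{\kappa/T}\le1$. If some learner is adaptively $c\sqrt n$-valid for an unknown $c\ge1$, then
$$\mathbb E[\mathrm{Reg}_T]\le2+4\sqrt{KT\ln M}+\big((L+1)c_0+2Lc^2/c_0\big)\sqrt{\kappa T}.\tag{2}$$
Up to logarithms, this is the trade-off of [12] with $\sqrt{MT}$ replaced by $\sqrt{KT}$.

**Adversarial rewards.** Let the adversary choose in each round both the context and the reward distributions, from a fixed set of allowed pairs. Measure regret against a fixed policy. If some learner satisfies (1) against all such adversaries, Theorem 4.1 holds with the same proof. That proof uses $|\Delta|\le1$, but neither stationarity nor $\Delta\ge0$.

## 5 Conclusion

Adaptive validity is enough to combine contextual bandit algorithms at a logarithmic price. Oblivious validity is not, even in an i.i.d. environment. In both cases we determined the minimax price up to logarithmic factors.

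Our lower bounds show what a regret guarantee alone can deliver. They do not exclude better masters for particular families of learners. It remains open whether Theorem 4.3 holds with binary rewards, and for which structured families Peel can be run without enumerating the learners.

# Appendix

## A Notation

| Symbol | Meaning |
|---|---|
| $i^\star$ | Index of a valid learner |
| $w_{i,t}$, $\ell_{i,t}$ | Weight and level of learner $i$ in round $t$ |
| $q_i^t$, $p_t$ | Proposal of learner $i$ and the master's distribution in round $t$ |
| $\Delta_{i,t}=\sum_aq_i^t(a)\Delta(x_t,a)$ | Expected gap of that proposal |
| $\mathbb E_t$ | Expectation given everything determined before $a_t$ is drawn |

## B Analysis of Peel

### B.1 Peeling

**Lemma B.1.** In every round:

(a) the learners of level at least $\ell$ have total weight at most $2^{-\ell}$, for $0\le\ell\le L$;

(b) $\sigma_{\ell_i}q_i\le p$ whenever $\ell_i<L$;

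(c) $\sum_iw_iq_i\le2p$.

*Proof.* Claim (a) is trivial for $\ell=0$. Fix $\ell<L$. During the loop at this level, set
$$Z(a)=\frac1{KT}+\sum_{j\in J}w_jq_{j,\ell}(a),\qquad\Psi=\sum_a\ln Z(a).$$
Initially $\Psi\le K\ln\big(\frac1{KT}+\frac1K\big)$, by Jensen's inequality. At all times $\Psi\ge K\ln\frac1{KT}$. Hence $\Psi$ falls by at most $K\ln(1+T)$ in total.

Suppose that $i$ is removed because of action $a$. Then $Z(a)$ falls by $w_iq_{i,\ell}(a)\ge w_iZ(a)/(2\sigma_\ell)$, and no other coordinate increases. Since $-\ln(1-u)\ge u$, the potential falls by at least $w_i/(2\sigma_\ell)$. The total removed weight is therefore at most
$$2\sigma_\ell K\ln(1+T)=2^{-\ell-1}.$$
The removed learners are exactly those of level at least $\ell+1$, which proves (a).

When the loop ends, every $i\in J$ satisfies $2\sigma_\ell q_i\le Z\le\frac{T+1}Tp\le2p$. This proves (b). Claim (c) follows from the definition of $p$. ∎

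By (b), the probabilities in line 5 are at most one.

### B.2 Exponential weights with bonuses

**Lemma B.2.** Suppose that, before drawing $a_t\sim p_t$, a master fixes proposals $q_i^t$ and bonuses $\beta_{i,t}\in[0,1]$, with $p_t>0$ and $\sum_iw_{i,t}q_i^t\le2p_t$. Suppose that the weights start uniform and are updated as in line 6, with bonuses $\beta_{i,t}$. Then
$$\mathbb E\sum_{t,i}w_{i,t}(\Delta_{i,t}-\beta_{i,t})\le\mathbb E\sum_t(\Delta_{i^\star,t}-\beta_{i^\star,t})+4\sqrt{KT\ln M}.$$

*Proof.* The losses $\hat c_{i,t}$ are nonnegative, and
$$\mathbb E_t[\hat c_{i,t}]=2-\max_a\mu(x_t,a)+\Delta_{i,t}-\beta_{i,t}.$$
The first two terms do not depend on $i$. Moreover,
$$\mathbb E_t\sum_iw_{i,t}\hat c_{i,t}^2\le2\sum_a\frac{\sum_iw_{i,t}q_i^t(a)^2}{p_t(a)}+2\le4K+2\le6K.$$
Taking expectations in Lemma F.1 gives the claim, with error term $\ln M/\eta+3\eta KT=2\sqrt{3KT\ln M}$. ∎

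### B.3 Faithful simulation

**Lemma B.3.** Consider one copy of a learner, with proposal $q^t$ in round $t$. Let $s_t\in[0,1)$ be determined before $a_t$ and satisfy $s_tq^t\le p_t$. Suppose that the copy is fed with probability $s_tq^t(a_t)/p_t(a_t)$. Let $F_t$ indicate that it is fed, and let $N=\sum_{t\le T}F_t$.

(a) For every function $f$ determined before $a_t$, we have $\mathbb E_t[F_tf(a_t)]=s_t\sum_aq^t(a)f(a)$.

(b) The history of the copy is distributed as the first $N$ rounds of an interaction with an adaptive adversary.

(c) If $s_t\equiv s$ and the true contexts are oblivious, this adversary can be taken oblivious. It then draws $N\sim\mathrm{Bin}(T,s)$ in advance.

*Proof.* Conditionally on the past and on $x_t$, we have $\mathbb P(F_t=1,a_t=a)=s_tq^t(a)$. This gives (a).

It also shows that a round can be generated in another order. First draw $F_t\sim\mathrm{Ber}(s_t)$. Then draw $a_t$ from $q^t$ if $F_t=1$, and from $(p_t-s_tq^t)/(1-s_t)$ otherwise.

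Consider an adversary that simulates the master and the original adversary in this order. It can compute $q^t$, which is a function of $x_t$ and the copy's history. When $F_t=0$, it generates the action and the reward itself. When $F_t=1$, it presents $x_t$ to the learner and uses the resulting action and reward. Once the simulation ends, it supplies arbitrary contexts until the learner has played $T$ rounds. This proves (b).

In case (c), all contexts and all $F_t$ can be drawn before play. The subsequence presented to the learner is then fixed in advance. ∎

### B.4 Proof of Theorem 4.1

The distribution $p_t$ mixes $\sum_iw_{i,t}q_i^t$ with the uniform distribution, which has weight $1/(T+1)$. Thus
$$\mathbb E[\mathrm{Reg}_T]\le2+\mathbb E\sum_{t,i}w_{i,t}\Delta_{i,t}.$$
By Lemma B.1(a),
$$\sum_iw_{i,t}b_{\ell_{i,t}}\le\sum_{\ell=0}^L2^{-\ell}b_\ell\le(L+1)b.$$
Lemma B.2 applies by Lemma B.1(c), and gives
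$$\mathbb E[\mathrm{Reg}_T]\le2+4\sqrt{KT\ln M}+(L+1)bT+\sum_{\ell=0}^LE_\ell,$$
where
$$E_\ell=\mathbb E\sum_t\mathbf 1\{\ell_{i^\star,t}=\ell\}(\Delta_{i^\star,t}-b_\ell).$$

Since $b_L=1$, we have $E_L\le0$. For $\ell<L$, apply Lemma B.3 to copy $(i^\star,\ell)$ with $s_t=\sigma_\ell\mathbf 1\{\ell_{i^\star,t}=\ell\}$. Let $\mathrm{Reg}'_N$ be the regret on the history of this copy. Part (a) gives
$$\sigma_\ell E_\ell=\mathbb E[\mathrm{Reg}'_N-b_\ell N].$$
By part (b) and validity, $\mathrm{Reg}'_N-b_\ell N\le R^*(b_\ell)$ outside an event of probability at most $1/T$. On that event the quantity is at most $T$. Since $R^*\ge0$, we obtain $E_\ell\le\kappa2^\ell(R^*(b_\ell)+1)$. ∎

### B.5 Finding explicit bounds

Let $R(n)=cn^\alpha$ with $c\ge1$ and $\alpha\in[1/2,1)$. The difference $R(n)-un$ is positive only for $n<(c/u)^{1/(1-\alpha)}$. Hence
$$R^*(u)\le c^{1/(1-\alpha)}u^{-\alpha/(1-\alpha)},$$
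and the right side is at least one for $u\le1$. For $\ell<L$ we have $b_\ell=2^\ell b<1$. Since $\alpha/(1-\alpha)\ge1$,
$$2^\ell\big(R^*(b_\ell)+1\big)\le2\,c^{1/(1-\alpha)}b^{-\alpha/(1-\alpha)}.\tag{3}$$

Corollary 4.2 is trivial if $U(\kappa)\ge T$. Otherwise $b=c(\kappa/T)^{1-\alpha}\ge1/T$, so $L\le\lceil\log_2T\rceil$. The right side of (3) then equals $2U(\kappa)/\kappa$, and the corollary follows from Theorem 4.1. Taking $\alpha=1/2$ and $b=c_0\sqrt{\kappa/T}$ in (3) gives (2). ∎

## C Analysis of the Lower Bounds

### C.1 Construction

Set
$$m=kv,\qquad B=\lceil T/v\rceil,\qquad d=\lceil40\lambda B/m\rceil,\qquad\varepsilon=\frac{U(m)}{3000\lambda^2T}\wedge\frac1{4v}.$$
We may assume $\varepsilon>0$. Since $kv^2\le T$, we have $m\le B\le2T/v$. Therefore
$$\frac{40\lambda T}{vm}\le d\le\frac{82\lambda T}{vm}.\tag{4}$$
Choose a prime $Q\in[64T^2,128T^2]$ and identify $[k]$ with a subset of $\mathbb F_Q$. Fix an injection
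$$e:\mathbb F_Q^2\to\big[\tfrac12-2v\varepsilon,\ \tfrac12-v\varepsilon\big].$$

A context is a tuple $(g,s_1,\dots,s_v)\in[d]\times[v]^v$. We call $g$ its *cell* and $s_j$ its *$j$-color*. There are $k$ *decision actions* and $k$ *probes*, each set indexed by $[k]$. Any further action has reward zero.

An instance is specified by a pair $(u,j)\in[k]\times[v]$, a secret $\theta\in[k]^d$, and coefficients $\xi_{s,r}\in\mathbb F_Q$. As in Shamir's secret sharing [14], define for each $s\in[v]$ the polynomial
$$P_s(z)=\sum_{r=0}^{d-1}\xi_{s,r}z^r+\sum_{g=1}^d\theta_gz^{d+g-1}.$$
The rewards at context $(g,s_1,\dots,s_v)$ are as follows, with $z,z'$ drawn afresh and uniformly from $\mathbb F_Q$.

- Decision action $a$ pays $\mathrm{Ber}(\frac12+\varepsilon\mathbf 1\{a=\theta_g\})$.
- Probe $u$ pays $e(z,P_{s_j}(z))$.
- Every other probe pays $e(z,z')$.

The optimal action is decision action $\theta_g$. Call every other action a *mistake*. A mistake has gap at least $\varepsilon$, and a probe has gap in $[v\varepsilon,3v\varepsilon]$.

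### C.2 The learners

There is one learner for each pair $(u,j)$, with duplicates added if $m<M$. Let $h=\lceil\log_2T\rceil$ and $n_0=8vdh$.

Learner $(u,j)$ plays decision action 1 by default. It waits $n_0$ rounds and then runs $h$ blocks of $8vd$ rounds. In each block it picks a uniformly random round and notes the $j$-color of that round. Starting from that round, it plays probe $u$ on the first $2d$ rounds of the block that have this color, or on all of them if there are fewer.

If it obtains values at $2d$ distinct points, it interpolates the polynomial and reads off $\theta$. From then on it plays $\theta_g$ in cell $g$.

**Lemma C.1.** Learner $(u,j)$ is obliviously $R$-valid for every instance with pair $(u,j)$. If $v=1$, it is adaptively $R$-valid.

*Proof.* By (4) and $h\le1.5\lambda$, we have $n_0\le\bar n:=1000\lambda^2T/m$. Hence
$$\frac{R(n_0)}{n_0}\ge\frac{R(\bar n)}{\bar n}\ge\frac{R(T/m)}{\bar n}\ge3\varepsilon.$$
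It follows that $3\varepsilon(n\wedge n_0)\le R(n)$ for all $n$.

There are no probes in the first $n_0$ rounds. All probes together cost at most $2dh\cdot3v\varepsilon\le\varepsilon n_0$. Thus $\mathrm{Reg}_n\le3\varepsilon(n\wedge n_0)$ for $n\le2n_0$, and also for larger $n$ if some block succeeds. It remains to consider $T>2n_0$, in which case $2d\le T$.

Fix the context sequence. A block yields fewer than $2d$ probes only if the chosen round is among the last $2d-1$ rounds of its color in that block. This has probability at most $2dv/(8vd)=1/4$. Two evaluation points coincide with probability at most $T^2/(2Q)\le1/128$. Each block therefore succeeds with conditional probability at least $1/2$, and all blocks fail with probability at most $2^{-h}\le1/T$.

If $v=1$, all contexts have the same color. Success then does not depend on the contexts, and the argument applies to adaptive adversaries. ∎

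### C.3 A reference experiment

Fix a master and let the contexts be i.i.d. uniform. We compare two experiments.

- In the *real experiment*, $(u,j)$, $\theta$ and $\xi$ are independent and uniform.
- The *reference experiment* is the same, except that every probe pays $e(z,z')$.

In the reference experiment, $(u,j)$ is independent of $\theta$ and of the history.

Stop the history at the $B$-th probe, or at round $T$ if there is none. Call the stopped history *costly* if it contains $B$ probes or at least $T/8$ mistakes. Since $Bv\varepsilon\ge\varepsilon T$, a costly history has regret at least $\varepsilon T/8$ in the real experiment.

**Lemma C.2.** In the reference experiment, the stopped history is costly with probability at least $1/7$.

*Proof.* By (4) and $v\varepsilon\le1/4$, we have $32\varepsilon^2T\le kd$. Fix a round $t$, a cell $g$ and all coordinates of $\theta$ other than $\theta_g$. Let $\mathbb P_a$ be the law when $\theta_g=a$. Let $\mathbb P_0$ be the law when all decision actions in cell $g$ have mean $1/2$.

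Let $N_a$ count the plays of decision action $a$ in cell $g$ before round $t$. Then $\sum_a\mathbb E_0N_a\le T/d$. For the history before round $t$, the chain rule gives
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_a)=-\tfrac12\ln(1-4\varepsilon^2)\,\mathbb E_0N_a\le4\varepsilon^2\,\mathbb E_0N_a.$$
The context $x_t$, with cell $g_t$, is independent of this history. Pinsker's and Jensen's inequalities yield
$$\frac1k\sum_a\mathbb P_a(a_t=a\mid g_t=g)\le\frac1k+\sqrt{\frac{2\varepsilon^2T}{kd}}\le\frac34.$$

The fraction of mistakes over $T$ rounds thus has mean at least $1/4$. Since it is at most one, it is at least $1/8$ with probability at least $(1/4-1/8)/(7/8)=1/7$. On this event the stopped history is costly. ∎

Call the stopped history *$(u,j)$-clean* if both of the following hold:

- the evaluation points $z$ of all its probes are distinct;
- for each $s\in[v]$, probe $u$ was played at most $d$ times at contexts of $j$-color $s$.

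**Lemma C.3.** In the reference experiment, the stopped history fails to be clean for the drawn pair $(u,j)$ with probability at most $\exp(-4)+1/20+1/128$.

*Proof.* Evaluation points collide with probability at most $1/128$.

Write $s_{t,j}$ for the $j$-color of $x_t$. For $S\subseteq[T]$ and $\bar s\in[v]^v$, let
$$Y(S,\bar s)=\sum_{t\in S}\sum_{j\in[v]}\mathbf 1\{s_{t,j}=\bar s_j\}.$$
For fixed arguments, $Y\sim\mathrm{Bin}(|S|v,1/v)$, so $\mathbb E\exp(Y)\le\exp(2|S|)$. Markov's inequality gives
$$\mathbb P\big(Y(S,\bar s)\ge\lambda(|S|+v)\big)\le\exp(-5)\,T^{-|S|-v}.$$
We have $v^v\le T^v$ and $\sum_ST^{-|S|}=(1+1/T)^T\le\exp(1)$. Hence, with probability at least $1-\exp(-4)$,
$$Y(S,\bar s)\le\lambda(|S|+v)\qquad\text{for all }S\text{ and }\bar s.$$

Work on this event. For each $u$, let $S_u$ be the set of rounds of the stopped history in which probe $u$ is played. For each $j$, let $\bar s_j$ be a most frequent $j$-color in $S_u$. Every $j$ that violates the second condition contributes more than $d$ to $Y(S_u,\bar s)$. The number of violating pairs is therefore at most
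$$\sum_u\frac{\lambda(|S_u|+v)}d\le\frac{\lambda(B+m)}d\le\frac{2\lambda B}d\le\frac m{20}.$$
The drawn pair is uniform among the $m$ pairs and independent of the history, which proves the claim. ∎

**Lemma C.4.** Given $(u,j,\theta)$, every $(u,j)$-clean stopped history has the same probability in both experiments.

*Proof.* Fix such a history and write its probability as a product over rounds. The factors for the contexts, the master's choices, the decision rewards, the points $z$ and the rewards of the other probes agree in the two experiments.

It remains to consider the values returned by probe $u$. In the real experiment, they prescribe each $P_s$ at no more than $d$ distinct points. The coefficients $\xi_{s,0},\dots,\xi_{s,d-1}$ are uniform, and the corresponding Vandermonde matrix has full row rank. These values are therefore independent and uniform, also across different $s$. Each contributes a factor $1/Q$, as it does in the reference experiment. ∎

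### C.4 Proof of Theorem 4.3

Part 1 is Lemma C.1. By Lemmas C.2 and C.3, the stopped history in the reference experiment is both costly and clean with probability at least
$$\tfrac17-\exp(-4)-\tfrac1{20}-\tfrac1{128}>\tfrac1{16}.$$
This event is determined by $(u,j,\theta)$ and the stopped history. By Lemma C.4, it has the same probability in the real experiment. The expected regret, averaged over instances, is thus at least $\varepsilon T/128$. Some instance has at least this expected regret. ∎

### C.5 Proof of Proposition 4.6

Set $\varepsilon=1/(4v)$, $B=\lceil T/v\rceil$ and $d=\lceil20B/v\rceil$. Then $20T/v^2\le d\le42T/v^2$.

Choose $A\in\mathbb F_2^{d\times10d}$ such that every nontrivial combination of its rows has more than $d$ nonzero entries. Such a matrix exists: by Hoeffding's inequality, a uniformly random one fails with probability at most $2^d\exp(-3.2d)<1$. The rows of $A$, together with any $d$ coordinate vectors, are linearly independent. For uniform $z\in\mathbb F_2^{10d}$, the vector $Az$ and any $d$ coordinates of $z$ are therefore jointly uniform.

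Contexts are triples $(g,s,r)\in[d]\times[v]\times[10d]$. An instance consists of an index $j\in[v]$ and strings $z_1,\dots,z_v\in\mathbb F_2^{10d}$, and its secret is $\theta=Az_j$. There are two decision actions, indexed by $\mathbb F_2$, with rewards as before. The single probe pays $\mathrm{Ber}(z_{s,r}/4)$, so its gap lies in $[1/4,1]$.

*The learners.* Let $n_0=40vd\lceil2\lambda\rceil\le5040\lambda T/v$. Learner $j$ plays a fixed decision action by default. In rounds $n_0+1,\dots,2n_0$, it probes whenever $s=j$, up to a cap of $2n_0/v$ probes. It estimates $z_{j,r}=1$ exactly when one of these probes paid 1 at coordinate $r$. It then computes the secret and follows it.

Its regret is at most $3(n\wedge n_0)/v$ for $n\le2n_0$, and for all $n$ if the estimate is correct. This is at most $R(n)$, because
$$\frac{R(n_0)}{n_0}\ge\frac{U(v)}{5040\lambda T}\ge\frac3v.$$
Suppose that $T>2n_0$. Without the cap, a given nonzero coordinate is missed with probability at most $\exp(-n_0/(40vd))\le T^{-2}$. There are $10d\le T/2$ coordinates. By Chernoff's bound, the number of opportunities to probe exceeds the cap with probability at most $\exp(-n_0/(3v))\le T^{-2}$. Thus (1) holds.

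*The master.* In the real experiment, draw $j$ and the strings uniformly. In the reference experiment, draw $\theta$ uniformly and independently of them. Define stopped and costly histories as before. Since $B/4\ge\varepsilon T$, a costly history has regret at least $\varepsilon T/8$. Since $32\varepsilon^2T\le2d$, the proof of Lemma C.2 applies conditionally on the strings.

Call a stopped history $j$-clean if it has at most $d$ probes at contexts with $s=j$. At most $B/d\le v/20$ indices $j$ are not clean. The likelihood of a $j$-clean history depends on $z_j$ only through $\theta$ and at most $d$ coordinates. These are jointly uniform in both experiments.

The real history is therefore costly with probability at least $1/7-1/20>1/16$. The average regret is at least $\varepsilon T/128=T/(512v)$. ∎

## D Two Classical Masters

The following masters adapt ideas of [11] and [5] to Definition 2.1. We include proofs for completeness.

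**Lemma D.1 (Uniform exploration).** Suppose that the contexts are oblivious and some learner is obliviously $R$-valid. For every real $m\ge2K$, there is a master with
$$\mathbb E[\mathrm{Reg}_T]\le U(m)+KT/m+4\sqrt{KT\ln M}+1.$$

*Proof.* Keep one copy of each learner and play
$$p_t(a)=\Big(1-\frac Km\Big)\sum_iw_{i,t}q_i^t(a)+\frac1m.$$
Feed every learner as in Lemma B.3, with $s_t=1/m$, and update the weights with zero bonuses. By Lemma B.2, the expected regret is at most
$$KT/m+4\sqrt{KT\ln M}+\mathbb E\sum_t\Delta_{i^\star,t}.$$
Apply Lemma B.3(a,c), use validity conditionally on the adversary's draw, and then use Jensen's inequality:
$$\mathbb E\sum_t\Delta_{i^\star,t}=m\,\mathbb E[\mathrm{Reg}'_N]\le m\,\mathbb E\big[R(N)+N/T\big]\le U(m)+1.\qquad∎$$

**Lemma D.2 (Elimination).** Let $M\le T$, $\Lambda=\ln(2(M+2)T)$ and $V=U(M)\vee\sqrt{MT}$. Then both $\mathfrak P_{\rm ad}$ and $\mathfrak P_{\rm ob}$ are at most $27\Lambda^2V+2$.

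*Proof.* All learners start active. Draw independent uniform indices $I_1,\dots,I_T\in[M]$ privately in advance. If $I_t$ is active in round $t$, follow its proposal and feed it. Otherwise follow a uniformly random active learner and feed nobody. If $\mathcal A_t$ is the active set, each active learner is thus followed with probability $1/|\mathcal A_t|$.

While $i$ is active, let
$$G_{i,t}=M\sum_{s\le t}\mathbf 1\{I_s=i\}y_s,\qquad D_{i,t}=\sum_{s\le t}\Delta_{i,s}.$$
After round $t$, deactivate every $i$ with $G_{i,t}<\max_{j\in\mathcal A_t}G_{j,t}-13\Lambda V$.

Let $N_t$ be the number of rounds up to $t$ in which $i^\star$ is fed. Consider the following $M+2$ martingales, each stopped when its learner is deactivated:
$$G_{i,t}+D_{i,t}-\sum_{s\le t}\max_a\mu(x_s,a),\qquad M\,\mathrm{Reg}'_{N_t}-D_{i^\star,t},\qquad MN_t-t.$$
Their increments have absolute value and conditional variance at most $M$. By Lemma F.2 and a union bound, they all stay within $\zeta=3\Lambda\sqrt{MT}$ of zero, except with probability $1/T$.

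The history of $i^\star$ is a prefix of an interaction with an adversary of the same type as the original one. Hence $\mathrm{Reg}'_{N_t}\le R(N_t)$ for all $t$, except with probability $1/T$.

Outside these two events, $N_t\le4\Lambda T/M$, and so
$$D_{i^\star,t}\le MR(4\Lambda T/M)+\zeta\le7\Lambda V.$$
Every active $j$ then satisfies $G_{j,t}-G_{i^\star,t}\le D_{i^\star,t}+2\zeta\le13\Lambda V$, so $i^\star$ stays active. Any $i$ that survives round $t$ satisfies
$$D_{i,t}\le D_{i^\star,t}+2\zeta+13\Lambda V\le26\Lambda V.$$
Including its last round, each learner accumulates at most $27\Lambda V$ while active.

Order the learners by decreasing time of deactivation. While the $r$-th is active, $|\mathcal A_t|\ge r$. Since gaps are nonnegative,
$$\sum_t\sum_{i\in\mathcal A_t}\frac{\Delta_{i,t}}{|\mathcal A_t|}\le27\Lambda V\sum_{r\le M}\frac1r\le27\Lambda^2V.$$
The expectation of the left side is the expected regret. The two failure events add at most 2. ∎

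## E Proof of the Minimax Results

### E.1 Proof of Theorem 4.4

Here $U(m)=cm^{1-\alpha}T^\alpha$. Thus $U(m)\ge\sqrt{mT}$ for $m\le T$, and $U(m)\ge T$ for $m\ge T$. Let $m_*$ solve $U(m_*)=KT/m_*$. The common value is
$$W=(cK^{1-\alpha}T)^{1/(2-\alpha)}.$$
Note that $W<T$ exactly when $m_*>K$, and in that case $m_*<T$.

*Upper bounds.* Regret never exceeds $T$. Lemma D.2 gives $\widetilde O(U(M))$ for both prices whenever $U(M)<T$. Corollary 4.2 gives $\mathfrak P_{\rm ad}=\widetilde O(U(K))$ whenever $U(K)<T$. If $W<T$, Lemma D.1 with $m=2m_*$ gives $\mathfrak P_{\rm ob}=\widetilde O(W)$, because $\sqrt{KT}\le U(K)\le W$.

*Adaptive lower bound.* Apply Theorem 4.3 with $v=1$ and $k=\lfloor K/2\rfloor\wedge M\wedge T$. Since $\lfloor K/2\rfloor\ge K/3$, both prices are at least a constant times $(T\wedge U(K\wedge M))/\lambda^2$.

*Oblivious lower bound.* Let $\bar m=M\wedge m_*$, so that the claimed order is $T\wedge U(\bar m)$. If $\bar m\le K$, the previous bound suffices.

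Otherwise $K<m_*<T$. From $KT/m_*\ge\sqrt{m_*T}$ we get $m_*^3\le K^2T$, and hence $m_*^2\le KT$. Take $k=\lfloor K/2\rfloor$ and $v=\lfloor\bar m/K\rfloor$. Then
$$\bar m/6\le kv\le M,\qquad kv^2\le m_*^2/K\le T,\qquad T/v\ge W\ge U(\bar m).$$
Theorem 4.3 gives a lower bound of a constant times $U(\bar m)/\lambda^2$. ∎

### E.2 Proof of Corollary 4.5

Let $r=T^{(1-\alpha)/(2-\alpha)}\le\sqrt T$. Both $U(r)$ and $T/r$ are of order $T^{1/(2-\alpha)}$. The claim for $\mathfrak P_{\rm ob}$ follows from Lemma D.1 with $m=2Kr$, and from Theorem 4.3 with $k=2$ and $v=\lfloor r/2\rfloor$.

For $\mathfrak P_{\rm ad}$, the case $\alpha\ge1/2$ is Theorem 4.4. If $\alpha<1/2$, an $R$-valid learner is also $c\sqrt n$-valid, so Corollary 4.2 gives $\widetilde O(\sqrt T)$.

For the matching lower bound, take a single context and, for each action, a learner that always plays it. One of these learners has zero regret on every instance. The master therefore faces an ordinary $K$-armed bandit, whose minimax regret is $\Omega(\sqrt{KT})$ for $T\ge K$ [3]. ∎

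## F Auxiliary Results

**Lemma F.1 (Exponential weights).** Let $c_{i,t}\ge0$, let $w_{\cdot,1}$ be uniform on $[M]$, and let $w_{i,t+1}\propto w_{i,t}\exp(-\eta c_{i,t})$. Then, for every $j$,
$$\sum_{t,i}w_{i,t}c_{i,t}-\sum_tc_{j,t}\le\frac{\ln M}\eta+\frac\eta2\sum_{t,i}w_{i,t}c_{i,t}^2.$$

*Proof.* Let $S_t=\sum_i\exp(-\eta\sum_{s\le t}c_{i,s})$. Using $\exp(-x)\le1-x+x^2/2$ for $x\ge0$ and $\ln(1+x)\le x$,
$$\ln\frac{S_t}{S_{t-1}}\le-\eta\sum_iw_{i,t}c_{i,t}+\frac{\eta^2}2\sum_iw_{i,t}c_{i,t}^2.$$
Sum over $t$, and use $S_0=M$ and $\ln S_T\ge-\eta\sum_tc_{j,t}$. ∎

**Lemma F.2 (Freedman's inequality [8]).** Let $(S_t)_{t\le T}$ be a martingale with $S_0=0$. Suppose that its increments are at most $\rho$ in absolute value, and that their conditional variances sum to at most $\Sigma$ almost surely. Then, for $\zeta>0$,
$$\mathbb P\Big(\max_{t\le T}|S_t|\ge\zeta\Big)\le2\exp\Big(-\frac{\zeta^2}{2(\Sigma+\rho\zeta/3)}\Big).$$
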